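# Random Permutation Online Isotonic Regression at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski, Koolen and Malek proved that online isotonic regression has regret $\tilde O(T^{1/3})$ when an adversarial data set arrives in uniformly random order. We show that the polynomial part of the regret is governed by the residuals of the best isotonic fit. If $Q$ is the sum of their fourth powers, a tuning-free algorithm has regret $\frac12\ln T+O(1+Q^{1/3})$. The coefficient $\frac12$, the cube root and the fourth power are all optimal. We obtain corresponding optimal rates for the leave-one-out loss and for partial orders of a given width. We also weaken the assumption on the order: if it is only pairwise uniform, a second algorithm has regret $O((L^*)^{1/3}+\log^6T)$, where $L^*\le T/4$ is the loss of the best fit.

## 1 Introduction

*Isotonic regression* fits a non-decreasing function to labeled points by least squares. It is a standard tool when the direction of a relationship is known but its shape is not, as in the calibration of classifier scores [17].

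In the *online* problem, $T$ points arrive one at a time, and each label in $[0,1]$ must be predicted before it is revealed. The *regret* is the learner's total squared loss minus the loss $L^*$ of the best isotonic function. An adversary who chooses the points and their order can force linear regret [8]. Kotłowski, Koolen and Malek [9] therefore studied the *random permutation model*, where the adversary chooses the data and the order is uniformly random. Their main result (Theorem 3.2 there) gives excess leave-one-out loss $\tilde O(T^{-2/3})$ and expected regret $\tilde O(T^{1/3})$. For perfectly isotonic labels they obtain regret $\frac12\ln(T+1)$.

These guarantees leave a wide gap. One corrupted label voids the logarithmic bound, and only the worst-case bound remains. Both proofs also use the full symmetry of a uniform permutation. We therefore ask: *How does the regret depend on the noise in the data, and how random does the order have to be?*

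**Our contributions** Let $r_1,\dots,r_T$ be the residuals of the best isotonic fit and let $Q=\sum_ir_i^4$, so that $Q\le L^*\le T/4$. Our main result, Theorem 3.1, is the regret bound
$$R_T\le\tfrac12\ln T+C\,(1+Q^{1/3}).$$
It is attained by isotonic regression with interpolation, which knows neither $T$ nor $Q$. A subsampled version has excess leave-one-out loss $O((1+Q^{1/3})/T)$. Theorem 2.3 gives matching lower bounds. In particular, for every $0\le L\le T$, the minimax regret over data with $L^*\le L$ is $\frac12\ln T+\Theta(L^{1/3})$, up to an additive constant. Section 3.3 extends the rate to partial orders of width $w$.

Section 4 assumes only that the points shown in any *two* rounds are distributed as under a uniform permutation. An efficient algorithm still achieves the optimal $(L^*)^{1/3}$ term, with no logarithmic factor on it. Uniformity of single rounds does not suffice for sublinear regret. The table lists some consequences.

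| Setting | Regret bound in [9] | This paper |
|---|---|---|
| Isotonic except for $M\ge1$ labels | $\tilde O(T^{1/3})$ | $\frac12\ln T+O(M^{1/3})$ |
| All labels within $s$ of an isotonic sequence | $\tilde O(T^{1/3})$ | $\frac12\ln T+O(1+s^{4/3}T^{1/3})$ |
| Arbitrary labels, pairwise uniform order | none | $O(T^{1/3})$ |

**Related work** The closest work is [9]. It builds on the fixed design bounds $O(T^{1/3}\log^{2/3}T)$ and $\Omega(T^{1/3})$ of [8]. In fixed design, tuned Exponentiated Gradient [7] gives the small-loss bound $O(\sqrt{L^*\log T}+\log T)$. Sakaue and Yoshida [15] derive random-order small-loss bounds for other problems from average sensitivity. For finite classes, leave-one-out bounds that depend on the comparator's loss appear in [14] and [4], with linear and square-root excess respectively. Weakly random orders were studied for secretary problems in [6].

In statistics, total squared error of order $s^{4/3}T^{1/3}$ is classical for isotonic means with i.i.d. noise of scale $s$ [18]. Baraud [1] proves $\ell_1$ risk bounds under independent heteroscedastic noise. Our residuals, in contrast, are adversarial.

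We use several existing ideas: the decomposition of the loss over thresholds (see [5]), localization by a negative quadratic offset [10], and Ramsey reduction to comparison-based algorithms [11]. The algorithm of Section 4 follows the two-level chaining design of Gaillard and Gerchinovitz [3], with dynamic programming as in [8].

## 2 Problem Setup

The adversary fixes instances $x_1<\dots<x_T$ and labels $y_1,\dots,y_T\in[0,1]$. A permutation $\sigma$ of $[T]=\{1,\dots,T\}$ is then drawn, uniformly unless stated otherwise. In round $t$ the learner sees $x_{\sigma_t}$, predicts $\hat y_{\sigma_t}\in[0,1]$, and observes $y_{\sigma_t}$.

Let $\mathcal F=\{f\in[0,1]^T:f_1\le\dots\le f_T\}$, and let $y^*$ be the Euclidean projection of $y$ onto $\mathcal F$. Define
$$r_i=y_i-y_i^*,\qquad L^*=\sum_ir_i^2,\qquad Q=\sum_ir_i^4,\qquad R_T=\mathbb E\sum_i(\hat y_i-y_i)^2-L^*.$$
If instead each $\hat y_i$ is computed from $x_i$ and all the other labeled points, the *excess leave-one-out loss* is $\ell oo_T=\frac1T\big(\sum_i(\hat y_i-y_i)^2-L^*\big)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

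For $f\in\mathcal F$ we write $h=f-y^*$ and
$$\Delta_i(f)=(f_i-y_i)^2-r_i^2=h_i^2-2r_ih_i.$$
The optimality condition for the projection gives
$$\sum_ir_ih_i\le0,\qquad\text{and hence}\qquad\sum_i\Delta_i(f)\ge\|h\|_2^2.\tag{1}$$
Isotonic regression does not increase $\ell_a$ distances for any $a\ge1$ [16]. Thus $\|r\|_a\le2\|y-f\|_a$ for every $f\in\mathcal F$. We use this fact only to interpret our bounds, as in the table above.

### 2.1 Held-out loss and regret

For $S\subseteq[T]$, define $f^S\in\mathcal F$ as follows. On $S$ it is the isotonic regression of the labels in $S$. For $i\notin S$,
$$f^S_i=\tfrac12\Big(\max_{a\in S,\,a<i}f_a^S+\min_{a\in S,\,a>i}f_a^S\Big),\qquad\max\emptyset=0,\quad\min\emptyset=1.\tag{2}$$
*Isotonic regression with interpolation* (IR-Int) [17, 9] predicts with $f^S$, where $S$ is the set of points seen so far. For $h=f^S-y^*$, the optimality condition on $S$ reads $\sum_{a\in S}(r_a-h_a)(-h_a)\le0$. Therefore
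$$\sum_{a\in S}h_a^2\le\sum_{a\in S}r_ah_a,\qquad\text{and hence}\qquad\sum_{a\in S}\Delta_a(f^S)\le0.\tag{3}$$

Until Section 4, $S$ contains each index independently with probability $p\in(0,1)$. We put $q=1-p$ and $\zeta_i=\mathbf 1\{i\in S\}-p$. The *held-out loss* is
$$H(p)=\sum_i\mathbb E\,\Delta_i(f^{S\setminus\{i\}})=\frac1q\,\mathbb E\sum_{i\notin S}\Delta_i(f^S)=\frac1p\,\mathbb E\sum_{i\in S}\Delta_i(f^{S\setminus\{i\}}).\tag{4}$$
The three expressions agree because $S\setminus\{i\}$ is independent of $\zeta_i$. Clearly $H(p)\le T$.

**Lemma 2.1.** *IR-Int has $R_T=\int_0^1H(p)\,dp$. The subsampled predictor $\hat y_i=\mathbb E f_i^{S\setminus\{i\}}$ with $p=\frac12$ has $\ell oo_T\le H(\frac12)/T$.*

*Proof.* Generate $\sigma$ by sorting independent uniform arrival times in $[0,1]$. Given that $i$ arrives at time $p$, its set of predecessors is distributed as $S\setminus\{i\}$. Integrating over $p$ and summing over $i$ proves the first claim. The second is Jensen's inequality. $\square$

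A single draw of $S$ gives the second guarantee in expectation.

### 2.2 Noise-free case

Let $g^S$ be the vector obtained in place of $f^S$ when the labels are $y^*$. We restate Proposition 2.2 of [9] in the form we need.

**Lemma 2.2.** $\ \frac pq\,\mathbb E\sum_{i\notin S}(g_i^S-y_i^*)^2\le\frac12$.

*Proof.* As in (4), the left side equals $\mathbb E\sum_{i\in S}(g_i^{S\setminus\{i\}}-y_i^*)^2$. Let $\delta_0,\dots,\delta_{|S|}\ge0$ be the increments of the sequence $0,(y_a^*)_{a\in S},1$. They sum to one, so the inner sum is $\frac14\sum_{k\ge1}(\delta_k-\delta_{k-1})^2\le\frac12\sum_k\delta_k^2\le\frac12$. $\square$

### 2.3 General lower bound

The following bounds hold even for randomized learners that know $T$ and the noise parameters. The proof is in Appendix A.

**Theorem 2.3.**

*(a) Let $0\le L\le T$. For every learner there is a data set with $Q\le L^*\le L$ and*
$$R_T\ge\tfrac12\ln T+cL^{1/3}-C.$$
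*For every leave-one-out predictor there is such a data set with $\ell oo_T\ge c(1+L^{1/3})/T$.*

*(b) Let $M\le T$ be an integer and let $0<s\le\frac14$, with $Ms^4\ge1$. Every learner has $R_T\ge\frac1{16}(Ms^4)^{1/3}$ on some data set obtained from isotonic labels by moving at most $M$ of them by $s$.*

Part (b) rules out a regret bound $O\big(\ln T+(\sum_i|r_i|^a)^{1/3}\big)$ for any $a>4$. Indeed, for $M=T$ and $s=T^{-1/a}$ the sum is at most $2^a$, while the regret grows polynomially in $T$.

## 3 Isotonic Regression with Interpolation

**Theorem 3.1.** *On every data set, IR-Int satisfies*
$$R_T\le\tfrac12\ln T+C\,(1+Q^{1/3}),$$
*and the subsampled predictor satisfies $\ell oo_T\le C(1+Q^{1/3})/T$.*

### 3.1 A fourth-power inequality

We will express the excess loss at each threshold as a random walk with negative drift. The first lemma shows that only the variance not covered by the drift matters.

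**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le2$. Put $M_j=\sum_{i\le j}Z_i$ and $V_j=\operatorname{Var}M_j$. Suppose the deterministic numbers $D_j\ge0$, $v\ge0$ and $\alpha>0$ satisfy $V_j\le v+\alpha D_j$ for $0\le j\le n$. Then*
$$\mathbb E\max_{0\le j\le n}(M_j-D_j)\le C(\sqrt v+\alpha+\sqrt\alpha).$$

*Proof.* Let $v_k=2^k(2v+\alpha^2+\alpha)$ and $N_k=\max\{|M_j|:V_j\le v_k\}$. Since $\mathbb EM_j^4\le3V_j^2+4V_j$, Doob's inequalities give $\mathbb EN_0\le2\sqrt{v_0}$ and $\mathbb EN_k^4\le C(v_k^2+v_k)$.

If $v_{k-1}<V_j\le v_k$ with $k\ge1$, then $V_j>2v$, so $D_j\ge V_j/(2\alpha)\ge v_k/(4\alpha)$. Using $(x-b)_+\le x^4/b^3$, we bound the expected maximum by
$$\mathbb EN_0+\sum_{k\ge1}\mathbb E\Big(N_k-\frac{v_k}{4\alpha}\Big)_+\le2\sqrt{v_0}+C\alpha^3\Big(\frac1{v_0}+\frac1{v_0^2}\Big).$$
The last term is at most $C\alpha$ because $v_0\ge\max\{\alpha^2,\alpha\}$. $\square$

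For $\theta\in[0,1]$ write $d_i=|\theta-y_i^*|$. Let $\chi_i=1$ if $y_i^*\le\theta$ and $\chi_i=-1$ otherwise. Let $I_\theta(f)$ be the symmetric difference of $\{i:f_i>\theta\}$ and $\{i:y_i^*>\theta\}$. This set is a possibly empty run of consecutive indices. It starts where $y^*$ crosses $\theta$ and extends to the left or to the right. Integrating between $y_i^*$ and $f_i$ gives
$$h_i=\int_0^1\chi_i\mathbf 1\{i\in I_\theta(f)\}\,d\theta,\qquad h_i^2=\int_0^12d_i\mathbf 1\{i\in I_\theta(f)\}\,d\theta.\tag{5}$$

For $A>0$ define $E_\theta=\sum_i(r_i^2-Ad_i)_+$. As a function of $\theta$, the $i$-th summand is a triangle of height $r_i^2$ and base $2r_i^2/A$. Its area is the source of the fourth power. For every index set $I$,
$$\sum_{i\in I}r_i^2\le E_\theta+A\sum_{i\in I}d_i,\qquad\text{and}\qquad\int_0^1\sqrt{E_\theta}\,d\theta\le\Big(\int_0^1E_\theta\,d\theta\Big)^{1/2}\le\sqrt{Q/A}.\tag{6}$$

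**Lemma 3.3.** *Let $u=pQ$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\big(-2\zeta_i\Delta_i(f)-ph_i^2\big)\le C\sqrt q\,(1+u^{1/3}).\tag{7}$$
*If $0<u\le1$ and $\varepsilon=u^{1/5}$, then also*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\big(\zeta_ir_ih_i-\varepsilon ph_i^2\big)\le C\varepsilon.\tag{8}$$
*Both bounds remain true for any $y^*\in\mathcal F$, with $r=y-y^*$.*

*Proof.* By (5), the sum in (7) equals
$$2\int_0^1\sum_{i\in I_\theta(f)}(Z_i-pd_i)\,d\theta,\qquad Z_i=-2\zeta_i(d_i-\chi_ir_i).$$
Since $|d_i-\chi_ir_i|=|\theta-y_i|\le1$, we have $|Z_i|\le2$. Also $\operatorname{Var}Z_i\le8pq(d_i+r_i^2)$.

For fixed $\theta$, the integrand is at most the maximum over leftward runs plus the maximum over rightward runs. Neither maximum depends on $f$. By (6), Lemma 3.2 applies to each, with $D_j$ the partial sums of $pd_i$, $v=8pqE_\theta$ and $\alpha=8q(1+A)$. After integration over $\theta$, the left side of (7) is at most $C\sqrt q\,(\sqrt{u/A}+1+A)$. Take $A=1+u^{1/3}$.

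The sum in (8) equals $\int_0^1\sum_{i\in I_\theta(f)}(\zeta_i\chi_ir_i-2\varepsilon pd_i)\,d\theta$. The same argument applies with $v=pE_\theta$ and $\alpha=A/(2\varepsilon)$. For $A=\varepsilon^3$, each of $\sqrt{u/A}$, $\alpha$ and $\sqrt\alpha$ is at most $\varepsilon$. $\square$

### 3.2 Bounding the held-out loss

**Proposition 3.4.** *For all $p\in(0,1)$,*
$$pH(p)\le C\,\frac{1+(pQ)^{1/3}}{\sqrt{1-p}}\qquad\text{and}\qquad p\,\mathbb E\|f^S-y^*\|_2^2\le C\big(1+(pQ)^{1/3}\big).$$

*Proof.* Write $\Delta_i=\Delta_i(f^S)$, $h=f^S-y^*$ and $Z=-\sum_i\zeta_i\Delta_i$. By (3) and (1),
$$Z\ge p\sum_i\Delta_i\ge p\|h\|_2^2.$$
Hence $Z\le2Z-p\|h\|_2^2$, and (7) gives $\mathbb EZ\le C\sqrt q\,(1+(pQ)^{1/3})$. This proves the second claim. For the first,
$$\sum_{i\notin S}\Delta_i=q\sum_i\Delta_i+Z\le Z/p,$$
so (4) gives $pH(p)\le\mathbb EZ/q$. $\square$

The factor $(1-p)^{-1/2}$ is unbounded, in keeping with the poor leave-one-out loss of IR-Int found in [9, Lemma 4.4]. It is integrable, which is all that the regret requires.

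To get the exact coefficient of $\ln T$, we show that IR-Int behaves almost as on noise-free data while $pQ$ is small. The proof, in Appendix B, combines (8) with Lemma 2.2.

**Proposition 3.5.** *If $p\le\frac12$ and $pQ\le1$, then $pH(p)\le\frac12+C(pQ)^{1/20}$.*

*Proof of Theorem 3.1.* The two propositions together give, for all $p\le\frac12$,
$$pH(p)\le\tfrac12+C(pQ)^{1/20}+C(pQ)^{1/3}.$$
Split the integral in Lemma 2.1 at $\frac1{2T}$ and $\frac12$. The first part is at most $\frac12$, because $H\le T$. The second is at most $\frac12\ln T+C(Q^{1/20}+Q^{1/3})$. The third is at most $C(1+Q^{1/3})$ by Proposition 3.4. Since $Q^{1/20}\le1+Q^{1/3}$, the regret bound follows. The leave-one-out bound follows from Lemma 2.1 and Proposition 3.4 at $p=\frac12$. $\square$

### 3.3 Partial orders

Suppose now that the instances form a partial order, and that the learner observes only the order relations among the instances revealed so far. Let $\mathcal F$ consist of the order-preserving vectors in $[0,1]^T$, and read "$<$" in (2) as the partial order. Then $f^S$ is the average of two order-preserving envelopes of the fit on $S$, so it lies in $\mathcal F$. The algorithm makes one call to an offline solver per round.

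**Theorem 3.6.** *Let $1\le w\le T$. If every antichain has at most $w$ elements, IR-Int satisfies*
$$R_T\le C\big(w\ln(eT/w)+w^{2/3}Q^{1/3}\big).$$
*For every $0\le L\le T$, every learner has $R_T\ge c\big(w\ln(eT/w)+w^{2/3}L^{1/3}\big)$ on some such data set with $Q\le L^*\le L$.*

*Proof.* Relations (1), (3), (4) and Lemma 2.1 remain valid. By Dilworth's theorem the instances split into at most $w$ chains. Let $Q_j$ be the contribution of chain $j$ to $Q$.

The supremum in (7) is at most the sum of the suprema over the individual chains, and Lemma 3.3 applies to each of them. Since $\sum_jQ_j^{1/3}\le w^{2/3}Q^{1/3}$, the proof of Proposition 3.4 gives
$$pH(p)\le C\big(w+w^{2/3}(pQ)^{1/3}\big)/\sqrt{1-p}.$$
Integrate, using $H\le T$ for $p\le w/(2T)$. The lower bound is proved in Appendix A. $\square$

## 4 Pairwise Uniform Orders

We return to linear orders, with $T\ge2$. Call $\sigma$ *pairwise uniform* if, for all $t\ne t'$, the pair $(\sigma_t,\sigma_{t'})$ is uniform over ordered pairs of distinct indices. For prime $T$, one example is to visit an adversarially arranged list at positions $at+b\bmod T$, with $a\ne0$ and $b$ independent and uniform. The adversary may choose any pairwise uniform law together with the data, and the learner is not told which.

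**Theorem 4.1.** *There is a deterministic learner, with no input parameters and $O(t)$ arithmetic operations in round $t$, such that for every data set and every pairwise uniform order*
$$R_T\le C\big((L^*)^{1/3}+\log_2^6(2T)\big).$$
*In particular $R_T=O(T^{1/3})$.*

For squared loss on $[0,1]$, Exponential Weights with learning rate $\frac12$ has regret at most $2\ln N$ against the best of $N$ experts [2, Section 3.3]. Combining this learner with IR-Int therefore gives one algorithm that satisfies the regret bounds of both Theorem 3.1 and Theorem 4.1.

The analysis of Section 3 does not carry over, since maximal inequalities lose logarithmic factors under pairwise independence [12]. We instead handle the leading term by a deterministic argument and use the randomness for the error terms.

### 4.1 The algorithm

Predict $\frac12$ in round 1. For $n=1,2,4,\dots$, start afresh for the epoch consisting of rounds $n+1,\dots,2n$. In this section $S$ denotes the set of the first $n$ arrivals.

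**The clock.** Let $\hat r_a=y_a-f_a^S$ for $a\in S$, and define
$$z(x)=\sum_{a\in S:\,x_a<x}\Big(\hat r_a^2+\frac1n\Big).$$
This map stretches the noisy parts of the domain and compresses the clean parts. Let $K$ be the least integer with $K^3>1+\sum_{a\in S}\hat r_a^2$. Each reading $z_t=z(x_{\sigma_t})$ falls in one of the *bins* $[(b-1)K^2,bK^2)$, $b\in[K]$.

**Local learners.** There is one local learner for each bin $b$ and each range $[\alpha,\beta]$ with $\alpha<\beta$ in $\{0,\frac1K,\dots,1\}$. It acts in the rounds that fall in its bin.

Its tree is obtained by bisecting $[(b-1)K^2,(b+1)K^2)$ to depth $J=\lceil\log_2(2nK^2)\rceil$. Nodes are half-open intervals, and leaves have length at most $1/n$. A leaf $v$ carries the step function $\psi_v(z)=\mathbf 1\{z\ge\min v\}$. An internal node $v$ with children $v_0,v_1$ carries
$$\psi_v=\lambda_v\psi_{v_0}+(1-\lambda_v)\psi_{v_1},$$
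where initially $\lambda_v=\frac12$. The local prediction is $\tilde y_t=\alpha+(\beta-\alpha)\psi_{\rm root}(z_t)$.

After the label arrives, each internal node computes $\gamma_t=(\tilde y_t-y_{\sigma_t})(\psi_{v_0}-\psi_{v_1})(z_t)$. If $\gamma_t\ne0$, it subtracts $\gamma_t/(2\sum_{t'\le t}\gamma_{t'}^2)^{1/2}$ from $\lambda_v$ and clips the result to $[0,1]$. This is adaptive gradient descent. On every sequence it guarantees [13, Section 4.2]
$$\sum_t\gamma_t(\lambda_{v,t}-\lambda)\le\Big(2\sum_t\gamma_t^2\Big)^{1/2}\quad\text{for all }\lambda\in[0,1].\tag{9}$$
Both children's functions equal 0 to the left of $v$ and 1 to its right. Hence $\gamma_t=0$ unless $z_t\in v$.

**Aggregation.** An expert is an integer sequence $0\le k_0\le\dots\le k_K\le K-1$. In bin $b$ it follows the local learner with range $[k_{b-1}/K,(k_b+1)/K]$. There are at most $4^K$ experts, and we predict by Exponential Weights over them.

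An expert's weight is a product of factors that each depend on one pair $(k_{b-1},k_b)$. A forward-backward pass therefore computes the prediction in $O(K^3)$ operations. With nodes allocated on first use, the local updates cost $O(K^2J)$. Both quantities are $O(n)$. Fitting $f^S$ on a maintained sorted list also takes linear time.

### 4.2 Bounding the regret

**Lemma 4.2.** *Let $\phi:[0,\infty)\to[0,1]$ be non-decreasing and constant on every leaf. Suppose that $\Gamma\ge0$ and that, for every interval $v$ of length $|v|$, the rounds of the epoch satisfy*
$$\sum_{t:\,z_t\in v}(y_{\sigma_t}-\phi(z_t))^2\le2|v|+\Gamma.\tag{10}$$
*Then the algorithm's loss in the epoch exceeds that of $\phi$ by at most $C(K+J\sqrt\Gamma+J^2)$.*

*Proof.* Consider a local learner whose range contains the values of $\phi$ on its bin. Restrict all sums to that bin. Put $e_t=\tilde y_t-y_{\sigma_t}$ and $\Psi=\sum_t(\tilde y_t-\phi(z_t))^2$. By (9), (10) and the triangle inequality, a node $v$ and either child $v'$ satisfy
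$$\sum_te_t(\psi_v-\psi_{v'})(z_t)\le\Big(2\sum_{t:\,z_t\in v}e_t^2\Big)^{1/2}\le\sqrt2\big(\sqrt{2|v|}+\sqrt\Gamma+\sqrt\Psi\big),$$
where the functions on the left are those in use in round $t$. Along a root-to-leaf path the left sides telescope, and the terms $\sqrt{2|v|}$ sum to at most $7K$.

On the bin, $(\phi-\alpha)/(\beta-\alpha)$ is a convex combination of leaf functions. Any leftover mass goes on a leaf in the right half of the tree, whose function vanishes on the bin. Averaging the path bounds gives
$$\sum_te_t(\tilde y_t-\phi(z_t))\le\sqrt2(\beta-\alpha)\big(7K+J\sqrt\Gamma+J\sqrt\Psi\big).$$
The local regret against $\phi$ equals twice the left side minus $\Psi$. Maximizing over $\Psi\ge0$ bounds it by
$$(\beta-\alpha)\big(20K+3J\sqrt\Gamma+2J^2\big).$$

Now take the expert $k_b=\min\{\lfloor K\phi(bK^2)\rfloor,K-1\}$. Its range in each bin contains the values of $\phi$ there. The lengths of its ranges sum to $(k_K-k_0+K)/K\le2$. Add its local regrets and the aggregation cost $2\ln4^K$. $\square$

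The next lemma, proved in Appendix C, is the only place where we use pairwise uniformity. Write $\Lambda=\log_2(2T)$.

**Lemma 4.3.** *Fix an epoch and let $p=n/T$. There are random $\phi$ and $\Gamma$ satisfying the hypotheses of Lemma 4.2, with $\mathbb E\Gamma\le8\Lambda(1+\sqrt{pL^*})$. The expected loss of $\phi$ in the epoch exceeds that of $y^*$ by at most $8\Lambda$.*

*Proof of Theorem 4.1.* We have $J\le C\Lambda$. Since $\sum_{a\in S}\hat r_a^2\le\sum_{a\in S}r_a^2$, Jensen's inequality gives $\mathbb EK\le2+(pL^*)^{1/3}$. By the two lemmas, the epoch contributes at most
$$C\big((pL^*)^{1/3}+\Lambda^{3/2}(pL^*)^{1/4}+\Lambda^2\big)$$
to $R_T$. There are at most $\Lambda$ epochs, and $p\le1$ doubles from each to the next. Hence
$$R_T\le C\big((L^*)^{1/3}+\Lambda^{3/2}(L^*)^{1/4}+\Lambda^3\big).$$
By Young's inequality the middle term is at most $(L^*)^{1/3}+\Lambda^6$. $\square$

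### 4.3 Lower bound

A uniform permutation is pairwise uniform, so Theorem 2.3 shows that the term $(L^*)^{1/3}$ is necessary. The hypothesis cannot be weakened from pairs of rounds to single rounds.

**Proposition 4.4.** *For every learner there are a data set with $L^*=0$ and a random order, with every $\sigma_t$ uniform, such that $R_T\ge T/8$.*

*Proof.* We use the bisection sequence of [8]. Draw independent fair bits $b_1,\dots,b_T$ as labels for the instances $x'_1=0$ and $x'_{j+1}=x'_j+(1-2b_j)2^{-j}$. These data are isotonic. Present the list cyclically from a uniform starting position. Until the list wraps around, each label is independent of everything the learner has seen, and so costs at least $\frac14$ in expectation. This lasts $(T+1)/2$ rounds on average. Hence some fixed choice of the bits gives the bound. $\square$

## 5 Conclusion

In uniformly random order, the minimax regret of isotonic regression has two parts. Locating the increments of the function costs $\frac12\ln T$, and noise costs the cube root of the summed fourth powers of the residuals. One tuning-free algorithm attains both at every noise level. The cube-root dependence on the comparator's loss survives when the order is only pairwise uniform.

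**Open problem** We do not know whether $Q$ can replace $L^*$ in Theorem 4.1, or what the optimal additive logarithmic term is in that theorem.

## References

[1] Y. Baraud. Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082, 2026.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[4] P. Gao and J. Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

[5] A. I. Jordan, A. Mühlemann and J. F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

[6] T. Kesselheim, R. Kleinberg and R. Niazadeh. Secretary problems with non-uniform arrival order. *STOC*, 2015.

[7] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

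[8] W. Kotłowski, W. M. Koolen and A. Malek. Online isotonic regression. *COLT*, 2016.

[9] W. Kotłowski, W. M. Koolen and A. Malek. Random permutation online isotonic regression. *NIPS*, 2017.

[10] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[11] S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.

[12] S. Narayanan. Three-wise independent random walks can be slightly unbounded. *Random Structures & Algorithms*, 2022.

[13] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[14] J. Qian and J. Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

[15] S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

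[16] F. Yang and R. F. Barber. Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics*, 2019.

[17] B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.

[18] C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 2002.

## A Proof of Theorem 2.3 and the lower bound in Theorem 3.6

We hide a noisy window at a random position between a run of zeros and a run of ones. Inside the window we use a staircase, as in the lower bound of [8].

**The data.** Given $M$ and $s$ as in part (b), set
$$k=\big\lfloor\tfrac12(M/s^2)^{1/3}\big\rfloor,\qquad n=\lceil4s^2k^2\rceil,\qquad m=kn.$$
The assumptions give $k\ge\frac14(M/s^2)^{1/3}$ and $sk\ge1$. Hence $m\le8s^2k^3\le M$.

Draw $X$ uniformly from $\{0,\dots,T-m\}$. The labels are $X$ zeros, then a window of $k$ blocks of $n$ points each, then ones. In block $b$ the labels are $\mu_b\pm s$ with independent fair signs, where $\mu_b=\frac14+\frac{2b-1}{4k}$. Every outcome has $L^*\le Ms^2$. We also use the *noise-free* construction, in which $m=0$.

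**Inside the window.** Each sign is independent of $X$, the order and the other signs. Every learner therefore has expected loss at least $ms^2$ on the window. The same holds for every leave-one-out predictor.

Let $\delta=s/(2\sqrt n)\le1/(4k)$. In block $b$, shift $\mu_b$ by $\delta$ in the direction of the sum of that block's signs. Together with the zeros and ones, these values form an isotonic comparator. A sum of $n$ fair signs has expected absolute value at least $\sqrt n/2$. Each shift thus saves at least $\delta s\sqrt n-n\delta^2=s^2/4$ in expectation, and
$$ms^2-\mathbb EL^*\ge ks^2/4\ge\tfrac1{16}(Ms^4)^{1/3}.\tag{11}$$
This proves (b).

**Outside the window.** Call a learner *ordinal* if it uses the instances only through their relative order. Consider such a learner.

The first $t$ arrivals avoid the window with probability at least $1-tm/T$, and this probability does not depend on $X$. Condition on that event. The arrivals then form a uniform $t$-subset of the $T-m$ outside points, and $X$ inserts a separator uniformly among those points. So the number of zeros among the arrivals is uniform on $\{0,\dots,t\}$. It is also independent of their relative arrival order.

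If the current instance has rank $j$, the cases of $j-1$ zeros and of $j$ zeros look the same to the learner but give opposite current labels. The conditional expected loss in round $t$ is therefore at least $\frac1{2(t+1)}$. For $m\ge1$, the expected loss outside the window is at least
$$\sum_{1\le t\le T/m}\frac{1-tm/T}{2(t+1)}\ge\tfrac12\ln(T/m)-1.\tag{12}$$
For $m=0$, the expected regret is at least $\sum_{t=1}^T\frac1{2(t+1)}\ge\max\{\frac14,\frac12\ln T-1\}$.

If $L\ge256$, take $s=\frac14$ and $M=\lfloor L\rfloor$, and add (11) and (12). The term $\frac12\ln m$ is at most half the right side of (11) plus a constant. If $L<256$, use the noise-free construction. This proves the regret bound in (a) for ordinal learners.

**General learners.** By Jensen's inequality we may replace a randomized prediction by its mean given the observed history. Our construction uses a finite set of labels. For each $t\le T$, color every $t$-subset of $\mathbb N$ by the table of the learner's round-$t$ predictions on these instances. The table ranges over all arrival orders and past labels, and its entries are rounded to multiples of $1/T$.

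There are finitely many colors. Applying Ramsey's theorem for $t=1,\dots,T$ gives an infinite set on which the color depends only on $t$. On instances from this set, the predictions are within $1/T$ of those of an ordinal learner. The two regrets differ by at most 2.

**Leave-one-out loss.** For $L\ge256$, use (11). Otherwise use the noise-free construction. When $y_i$ is hidden, the cases $X=i-1$ and $X=i$ are indistinguishable. The total expected loss is therefore at least $\frac T{2(T+1)}\ge\frac14$.

**Partial orders.** On a chain of length $T'$ with budget $L'\le T'$, one of our two distributions forces expected regret at least $c(\ln(eT')+(L')^{1/3})$ on every ordinal learner. Here the lower bound $\frac14$ absorbs the additive constant.

Take $w$ mutually incomparable chains whose lengths sum to $T$ and are each at least $T/(2w)$. Label them independently, each with budget $L/(2w)$. The interleaving of the chains and the data on the other chains are independent of the labels and arrival order within a given chain. On that chain the learner is thus a randomized ordinal learner. Both the regret and $L^*$ add over the chains, which proves the claim. $\square$

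## B Proof of Proposition 3.5

If $Q=0$, this is Lemma 2.2. Otherwise let $\varepsilon=(pQ)^{1/5}$, $h=f^S-y^*$ and $W=\sum_i\zeta_ir_ih_i$. By (8) and Proposition 3.4,
$$\mathbb EW\le C\varepsilon+\varepsilon p\,\mathbb E\|h\|_2^2\le C\varepsilon.$$
We can write $W$ in two ways:
$$W=\sum_{a\in S}r_ah_a-p\sum_ir_ih_i=q\sum_{a\in S}r_ah_a-p\sum_{i\notin S}r_ih_i.$$
By (1) and (3), it follows that $\sum_{a\in S}h_a^2\le W$ and $-p\sum_{i\notin S}r_ih_i\le W$. Since $q\ge\frac12$, equation (4) gives
$$pH(p)\le\frac pq\,\mathbb E\sum_{i\notin S}h_i^2+C\varepsilon.\tag{13}$$

We next compare $f^S$ with $g^S$. For $i\notin S$, the difference $f_i^S-g_i^S$ is the average of $h$ at the two neighbors of $i$ in $S$, where a missing neighbor contributes zero. Let $N_a$ be the number of unsampled indices that have $a$ as a neighbor. Then
$$\frac pq\sum_{i\notin S}(f_i^S-g_i^S)^2\le\sum_{a\in S}pN_ah_a^2.\tag{14}$$
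The weights $N_a$ and the errors $h_a$ are dependent. To handle this, we show that for every $\tau\ge8$,
$$\mathbb E\sum_{a\in S}(pN_a-\tau)h_a^2\le Ce^{-\tau/4}.\tag{15}$$

We use the identity
$$h_a^2=2\iint_{0\le\theta<\theta'\le1}\Big(\mathbf 1\{y_a^*<\theta,\ f_a^S>\theta'\}+\mathbf 1\{f_a^S<\theta,\ y_a^*>\theta'\}\Big)\,d\theta\,d\theta'.$$
Fix $\theta<\theta'$ and write $\{i:y_i^*<\theta\}=\{1,\dots,j\}$. The index $j$ is deterministic. The points of $S$ selected by the first indicator are the last $k$ elements of $S\cap[j]$, for some random $k\ge0$.

Extend the Bernoulli sampling to all integers. Let $G_1$ be the length of the unsampled run going right from $j+1$. Let $G_2,G_3,\dots$ be the lengths of the successive unsampled runs going left from $j$. These are independent geometric variables on $\{0,1,\dots\}$, with
$$\mathbb Ee^{pG_1/2}=\frac p{1-qe^{p/2}}\le2.$$
The gaps next to the $k$ selected points have total length at most $G_1+\dots+G_{k+2}$, and each is counted at most twice in $\sum_aN_a$. Using $x_+\le4e^{x/4}$, the expected sum of $pN_a-\tau$ over the selected points is at most
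$$\sum_{k\ge1}\mathbb E\big(2p(G_1+\dots+G_{k+2})-\tau k\big)_+\le\sum_{k\ge1}4\cdot2^{k+2}e^{-\tau k/4}\le Ce^{-\tau/4}.$$
The second indicator is symmetric. Integrating over $\theta,\theta'$ proves (15).

Take $\tau=8\varepsilon^{-1/2}$. The expectation of (14) is then at most $\tau\,\mathbb EW+Ce^{-\tau/4}\le C\sqrt\varepsilon$. Minkowski's inequality and Lemma 2.2 give
$$\frac pq\,\mathbb E\sum_{i\notin S}h_i^2\le\big(2^{-1/2}+C\varepsilon^{1/4}\big)^2\le\tfrac12+C\varepsilon^{1/4}.$$
Substituting into (13) completes the proof. $\square$

## C Proof of Lemma 4.3

Let $S'$ be the set of points that arrive during the epoch. It is disjoint from $S$ and has at most $n$ elements.

**Second moments.** Let $\xi_i$ be the membership indicators of either $S$ or $S'$. Their common mean $\pi$ satisfies $1/T\le\pi\le p$. Pairwise uniformity gives $\operatorname{Cov}(\xi_i,\xi_j)=-\pi(1-\pi)/(T-1)$ for $i\ne j$. For deterministic $a_i$ it follows that
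$$\operatorname{Var}\sum_ia_i\xi_i\le\frac{T\pi(1-\pi)}{T-1}\sum_ia_i^2\le p\sum_ia_i^2.\tag{16}$$

We now apply the Rademacher–Menshov argument. Every interval $I\subseteq[T]$ is a disjoint union of dyadic intervals, with at most two of each of at most $\Lambda$ lengths. For each length, bound the largest deviation by the square root of the sum of all squared deviations. Then (16) yields
$$\mathbb E\max_I\Big|\sum_{i\in I}(\xi_i-\pi)a_i\Big|\le2\Lambda\Big(p\sum_ia_i^2\Big)^{1/2}.\tag{17}$$

**The comparator.** For $i\notin S$, let $\bar y_i=\max\{y_a^*:a\in S,\ a<i\}$, with $\max\emptyset=0$. This is a non-decreasing function of $z(x_i)$. Distinct clock readings differ by at least $1/n$, so they lie in different leaves. Hence $\bar y_i=\phi(z(x_i))$ for some non-decreasing $\phi$ that is constant on leaves.

Since the squared loss is 2-Lipschitz,
$$(y_i-\bar y_i)^2\le r_i^2+2(y_i^*-\bar y_i).\tag{18}$$
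Define
$$B=\sum_{i\in S'}(y_i^*-\bar y_i)=\int_0^1\#\{i\in S':\bar y_i\le\theta<y_i^*\}\,d\theta.$$
Fix $\theta$, and let $j$ be the first index with $y_j^*>\theta$; if there is none, the count is zero. Every counted point lies in the maximal run that starts at $j$ and avoids $S$.

Let $F_k$ be the event that this run has length at least $2^k$, and let $X_k=|S'\cap[j,j+2^{k+1})|$. The count is at most $\sum_{k\ge0:\,2^k\le T}X_k\mathbf 1_{F_k}$. With $\mu=p2^k$, Chebyshev's inequality and (16) give $\mathbb P(F_k)\le1/\mu$. The mean and variance of $X_k$ are both at most $2\mu$. By Cauchy–Schwarz,
$$\mathbb E[X_k\mathbf 1_{F_k}]\le2\mu\,\mathbb P(F_k)+\sqrt{2\mu\,\mathbb P(F_k)}\le4.$$
Thus $\mathbb EB\le4\Lambda$. Together with (18), this proves the claim about the loss of $\phi$.

**Condition (10).** Let $\Gamma_1$ and $\Gamma_2$ be the maxima in (17) for $S$ and $S'$, with $a_i=r_i^2$. Each has expectation at most $2\Lambda\sqrt{pQ}\le2\Lambda\sqrt{pL^*}$.

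Let $h=f^S-y^*$ and $\Gamma_3=\sum_{a\in S}h_a^2$. By (3), (1) and the first identity in (5),
$$\Gamma_3\le\sum_i(\mathbf 1\{i\in S\}-p)\,r_ih_i\le\max_I\Big|\sum_{i\in I}(\mathbf 1\{i\in S\}-p)\,r_i\Big|.$$
So $\mathbb E\Gamma_3\le2\Lambda\sqrt{pL^*}$ as well.

Given a clock interval $v$, let $I$ be the smallest index interval containing all $i\in S'$ with $z(x_i)\in v$. The definition of the clock gives $\sum_{a\in I\cap S}\hat r_a^2\le|v|$. Since $r_a=\hat r_a+h_a$,
$$\sum_{i\in I\cap S'}r_i^2\le p\sum_{i\in I}r_i^2+\Gamma_2\le\sum_{a\in I\cap S}r_a^2+\Gamma_1+\Gamma_2\le2|v|+2\Gamma_3+\Gamma_1+\Gamma_2.$$
By (18), condition (10) holds with $\Gamma=\Gamma_1+\Gamma_2+2\Gamma_3+2B$. The bounds above give $\mathbb E\Gamma\le8\Lambda(1+\sqrt{pL^*})$. $\square$
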